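# The Tradeoff Between Error Exponent and Sequential Stitching Complexity in Coded Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In coded compressed sensing, a receiver rebuilds $K$ messages from $n$ unordered lists of $J$-bit fragments. The placement of redundancy in the outer code trades error probability against the size of the decoding tree. This article determines the best such tradeoff over all codes, to first order in the exponent. The lists are assumed error-free, with $J\sim c\log_2K$ for a constant $c>1$, $n\to\infty$, $n\le K/8$, and rate $0<R<C=1-1/c$. If a sequential decoder retains $2^{nJ(\Gamma+o(1))}$ partial paths on average, the smallest per-user error probability is $2^{-nJ(E+o(1))}$, where
$$E=2\bigl(C-R+\min\{\Gamma,\ R/2,\ R/c\}\bigr).$$
Taking $\Gamma$ large gives the reliability function of the unsourced A-channel in this regime, at every positive rate below capacity. Testing codewords individually yields at best the exponent $C-R$, whereas twice this exponent is attainable with polynomial expected decoding time. When $c>2$ and $R>1/2$, binary linear codes are strictly suboptimal for every $\Gamma$.

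**Index Terms.** Unsourced multiple access, coded compressed sensing, tree codes, reliability function, sequential decoding.

## I. Introduction

Coded compressed sensing (CCS) was introduced by Amalladinne, Chamberland, and Narayanan [1] for the unsourced multiple-access problem of Polyanskiy [2]. Each of $K$ users adds $P$ parity bits to a $B$-bit message and cuts the result into $n$ fragments of $J$ bits. A sparse recovery algorithm reports the fragments present in each slot. A tree decoder then joins them, one slot at a time, by extending the partial paths that satisfy the parity constraints.

A central theme of [1] is that early parity bits keep the tree small, while late parity bits make errors rare. That article optimizes the allocation through a geometric program and analyzes two extreme allocations for $J=c\log_2K$. Uniform parity gives polynomial complexity, and trailing parity gives complexity about $2^{B/c}$. In both cases, the proven error bound decays polynomially in $K$. These results concern one ensemble of linear codes and one decision rule. They leave open how much reliability a given amount of tree search can buy when the code and the rule are both free.

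We answer this question for error-free lists, $c>1$, a growing number $n\le K/8$ of fragments, and rates $0<R<C=1-1/c$. Suppose that the decoder works slot by slot and retains $T$ partial paths on average. Up to factors $2^{o(nJ)}$, the best error probability is
$$P_e\approx\left(\frac{K^n2^{-P}}{\min\{T,\ 2^{B/2},\ 2^{B/c}\}}\right)^{2}.\tag{1}$$
The error thus falls as the inverse square of the complexity, until it reaches a floor that no decoder can cross. Under the same assumptions, our contributions are as follows.

1. We prove the lower bound in (1) for every code, every causal pruning rule, and every final decision rule. A nonlinear tree code attains it.
2. We obtain the exact reliability function, with no restriction on the decoder, for all $0<R<C$.
3. We show that the best exponent for cover decoding, which tests codewords individually, is $C-R$. For sequential or hierarchical stitching of subexponential complexity, it is $2(C-R)$.
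4. We show that binary linear codes, including those of [1], cannot attain (1) when $c>2$ and $R>1/2$.
5. We find the exact tradeoff, in a high-rate range, when the receiver also learns the multiplicity of each fragment.

### A. Stitching, Error Exponents, and Sequential Decoding

The channel that reveals the set of transmitted symbols is the A-channel of Chang and Wolf [3]. Fengler, Jung, and Caire [4] identified $1-1/c$ as the limiting outer rate of CCS. The closest work to ours is that of Lancho, Fengler, and Polyanskiy [5]. They prove random-coding bounds for cover decoding and joint decoding. They also propose filtering the output of the tree decoder with group-testing rules [6], and they evaluate such filters numerically. Our decoder uses this idea. Lin, Chang, and Chang [7] replace sequential stitching by merges along a binary tree. To our knowledge, neither a tight converse on the error exponent in this regime nor its dependence on complexity was known.

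For a fixed number of users, D'yachkov, Polyanskii, Vorobyev, and Shchukin give random-coding exponents and zero-error bounds [8], [9]. Two ingredients below appear in their zero-error analysis [8]. First, confusing two codewords requires the other users to hide both symbols wherever the codewords differ. Second, short cycles among partial codewords create ambiguities even when multiplicities are known.

Lower bounds on the computation of sequential decoders go back to Jacobs and Berlekamp [10], and Arıkan [11] treated multiple-access channels. One of our converse arguments splits the block in two, in the spirit of the straight-line bound of Shannon, Gallager, and Berlekamp [12]. Our construction for $c>2$ uses expurgation as in [13].

The mechanism behind (1) is that a small decoding tree forces the message to be spread over a long prefix of the codeword. Many pairs of codewords then differ only in a short suffix, where the other users can hide the difference.

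### B. Organization and Notation

Section II defines the model, and Section III describes the code. Section IV states performance bounds for this code and for arbitrary codes. Section V derives the main theorems from them, and Section VI concludes. The longer proofs are in the appendices.

Logarithms are binary, $\log^+x=\max\{0,\log x\}$, and $[a:b]=\{a,\dots,b\}$. The distance between two messages is the number of slots in which their codewords differ. All estimates are for sufficiently large $K$. Implied constants may depend on $c$, $R$, and $\Gamma$.

## II. System Model

Let $Q=2^J$. A code is a map $f=(f_1,\dots,f_n)$ from a set of $M=2^B$ messages to $[1:Q]^n$, where $B$ need not be an integer. The users choose messages $w_1,\dots,w_K$ independently and uniformly, and $W$ denotes the set of chosen messages. The receiver observes the lists
$$\mathcal L_t=\{f_t(w):w\in W\},\qquad t\in[1:n],$$
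and outputs a set $\widehat W$ of at most $K$ messages. The per-user error probability is
$$P_e=\frac1K\sum_{i=1}^K\Pr(w_i\notin\widehat W).$$
A message $w$ is *covered* if $f_t(w)\in\mathcal L_t$ for all $t$. In the variant *with multiplicities*, each list is observed as a multiset of size $K$. Lists are sets unless we say otherwise.

**Assumption 1.** As $K\to\infty$,
$$\frac J{\log K}\to c\in(1,\infty),\qquad n\to\infty,\qquad n\le \frac K8,\qquad \frac{\log M}{nJ}\to R\in(0,C),$$
where $C=1-1/c$.

This assumption holds throughout. It includes the linear regime of [1], in which $B=\Theta(K)$ and $n=\Theta(K/\log K)$. We put $q=2^{\lceil\log K\rceil-J}$, so that
$$q/2<K/Q\le q,\qquad q=Q^{-C+o(1)}.$$
Note that $M$ exceeds every fixed power of $K$, and that $2^{O(n+J)}=2^{o(nJ)}$.

**Definition 2 (Decoders).**

- A decoder is *sequential with complexity $T\ge1$* if, for each $j$, it forms a set $U_j\subseteq[1:Q]^j$ that is a function of $\mathcal L_1,\dots,\mathcal L_j$, with $\mathbb E|U_j|\le T$. It may output $w$ only if $(f_1(w),\dots,f_j(w))\in U_j$ for all $j$. Its final choice is otherwise arbitrary.
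- A decoder is *hierarchical with complexity $T$* if the same conditions hold with the sets $[1:j]$ replaced by the nodes of a fixed binary tree whose leaves are the slots. Each node is identified with the set of slots below it.
- The *cover decoder* outputs all covered messages if there are at most $K$. Otherwise, it outputs $K$ of them chosen uniformly.

The tree decoder of [1] is sequential, with $T$ counting paths over all roots. The decoder of [7] is hierarchical. Every decoder is sequential with complexity $M$, because $U_j$ may contain all codeword prefixes.

A sequence of codes and decoders *achieves exponent $E$* if $P_e\le2^{-nJ(E-o(1))}$. It has *complexity exponent at most $\Gamma$* if $T\le2^{nJ(\Gamma+o(1))}$. For $\Gamma\ge0$, define
$$\Delta=\min\left\{1-R,\ \frac{C-R+\Gamma}{C}\right\},\qquad E(R,\Gamma)=\min\{2C\Delta,\ 2C-R\}.\tag{2}$$
Equivalently, $E(R,\Gamma)=2(C-R+\min\{\Gamma,R/2,R/c\})$.

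**Remark 3.** Error-free lists are a natural model under the scaling of [1], which fixes the symbol energy $E_s$ and spends $N_s=\lambda KJ$ channel uses per slot. For large $\lambda$, there is a matrix $\mathbf A$ with entries $\pm\sqrt{E_s}$ such that $\|\mathbf Av\|^2\ge E_sN_s\|v\|^2/2$ for all $2K$-sparse $v$ [14]. In unit-variance Gaussian noise, minimum-distance decoding of the slots then fails with probability at most $nQ^Ke^{-E_sN_s/8}$. For a large constant $\lambda$, this is below $2^{-KJ}\le2^{-8nJ}$, which is negligible compared with the stitching errors studied here.

## III. Proposed Scheme

The scheme sends the information as early as the complexity budget allows and fills the remaining slots with redundancy. The decoder lists all covered messages and then chooses among them jointly.

### A. Encoding Process

Let $b=\lceil(1-\Delta)n\rceil$ and $\sigma=n-b$. By (2), $R\le1-\Delta\le R/C$. We may therefore choose integers $m$ with
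$$\log(1/q)\le m\le J,\qquad m/J\to R/(1-\Delta).$$
When $\Gamma=0$, we take $m=\log(1/q)$. With $\mu=2^m$, we have
$$\mu q\ge1,\qquad \mu\le Q.\tag{3}$$

A message is a string of $b$ digits from $[1:\mu]$. Hence $M=\mu^b$, and the rate tends to $R$. The *node* of a message in slot $t$ consists of $t$ and the first $\min\{t,b\}$ digits. Its $n$ nodes form its *path*. Every node receives an independent uniform label in $[1:Q]$, and $f_t(w)$ is the label of the node of $w$ in slot $t$. Thus each of the first $b$ slots carries $J-m$ bits of redundancy, and the last $\sigma$ slots carry only redundancy.

In some cases, we remove a small fraction of the messages. Put
$$d=\sigma-\left\lceil\frac{n+\log(8nK^2)}J\right\rceil=\Delta n-o(n).$$
A message is *crowded* if another message lies within distance $d$ of it. *Expurgation* removes the crowded messages.

### B. Decoding Process

Fix the constant $L=\lceil2/(C-R)\rceil$.

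*1) Tree search.* A node survives if its label and the labels of all its ancestors belong to the corresponding lists. The decoder finds the surviving nodes slot by slot, and $U_j$ is the set of their label strings in slot $j$. This yields the set $\mathcal U\supseteq W$ of covered messages.

*2) Joint selection.* If $|\mathcal U|\le K$, the output is $\mathcal U$. If $K<|\mathcal U|<K+L$, the decoder considers the sets $V\subseteq\mathcal U$ with $|\mathcal U\setminus V|<L$ that generate exactly the observed lists. It outputs a smallest such set, provided that this set has at most $K$ elements. In every other case, the output is empty.

After expurgation, the decoder still works on the full tree. It discards the removed messages only at the end.

## IV. Performance Analysis

### A. Tree Code Analysis

In this subsection, probabilities are taken over both the messages and the labels, before expurgation. For $\theta>0$, define
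$$\Psi(\theta)=\sum_{j=1}^b\mu^{b-j+1}\theta^{n-j+1}=\theta^\sigma\sum_{i=1}^b(\mu\theta)^i\le n\max\{\theta^\sigma,M\theta^n\}.\tag{4}$$
By (3), for every $a\ge1$,
$$\Psi(q)\le nMq^n,\qquad \Psi(a/Q)\le na^nQ^{-\sigma}.\tag{5}$$

An *exchange of order $\ell$* consists of a set $X\subseteq W$ and a set $Y$ disjoint from $W$, both of size $\ell$, such that $(W\setminus X)\cup Y$ generates the same lists as $W$. It is *balanced* if $X$ and $Y$ generate the same multiset in every slot.

**Lemma 4.** If the decoder misses a transmitted message, then at least $L$ untransmitted messages are covered, or there is an exchange of some order $\ell\in[1:L-1]$.

*Proof.* Suppose that $|\mathcal U\setminus W|<L$. An error requires $|\mathcal U|>K$. The set $W$ is eligible in the selection step, so the selected set satisfies $|V|\le|W|$ and is output. Hence $W\setminus V$ is nonempty and at least as large as $V\setminus W$.

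Take $Y=V\setminus W$ if this set is nonempty. Otherwise, let $Y$ consist of one element of $\mathcal U\setminus W$. Choose $X\subseteq W\setminus V$ with $|X|=|Y|$. Then $V\subseteq(W\setminus X)\cup Y\subseteq\mathcal U$, so these three sets generate the same lists. ∎

**Proposition 5.**

- (a) The expected number of surviving nodes, summed over all slots, is at most $2n^2K(\mu q)^b$.
- (b) For $\ell\in[1:L]$, the probability that at least $\ell$ untransmitted messages are covered is at most $(2nKMq^n)^\ell$.

**Proposition 6.** Let $\ell\in[1:L-1]$.

- (a) An exchange of order $\ell$ exists with probability at most $\bigl(2nK^3\Psi(q^2+L/Q)\bigr)^\ell$.
- (b) A balanced exchange of order $\ell$ exists with probability at most $\bigl(2K^2\Psi(L/Q)\bigr)^\ell$.
- (c) Each message is crowded with probability at most $1/(4K)$.
- (d) If $c>2$, an exchange of order one between messages at distance greater than $d$ exists with probability at most $2^{O(n+J)}q^{2\sigma}$.

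*Proof.* See Appendix A for both propositions. ∎

### B. Bounds for Arbitrary Codes

We now drop all structure on the code. Its *separation* $s$ is the largest integer in $[0:n]$ such that some set of at least $M/4$ messages has all pairwise distances at least $s$. This single quantity links complexity to error probability.

**Proposition 7.** Consider any sequence of codes and decoders with $P_e\le1/32$, with or without multiplicities.

- (a) If the decoders are sequential with complexity exponent at most $\Gamma$, then $s\le\Delta n+o(n)$.
- (b) If they are hierarchical with complexity exponent zero, then $s\le(1-R/C)n+o(n)$.

**Proposition 8.** For any code and decoder, $P_e$ is at least $2^{-O(n+J)}$ times each of the following quantities:

- (a) $q^{2s}$;
- (b) $Mq^{2n}$;
- (c) $Mq^n$, if the decoder is the cover decoder;
- (d) $Q^{-2s}$, if $2^{n+3}Q^{2s}\le M$;
- (e) $Q^{-s}$, if $f$ is linear over $\mathbb F_2$ and $4Q^s\le M$.

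Bounds (d) and (e) also hold with multiplicities.

*Proof.* See Appendix B for both propositions. ∎

## V. Asymptotic Analysis

### A. The Optimal Tradeoff

**Theorem 9.** Let Assumption 1 hold, and let $\Gamma\ge0$. Over all codes and all sequential decoders with complexity exponent at most $\Gamma$, the largest achievable error exponent is
$$E(R,\Gamma)=2\bigl(C-R+\min\{\Gamma,\ R/2,\ R/c\}\bigr).$$
With no restriction on the decoder, the largest achievable exponent is
$$E(R)=\begin{cases}2C-R,&1<c\le2,\\ 2C(1-R),&c\ge2.\end{cases}$$
The exponent $2(C-R)$ is achievable with expected decoding time polynomial in $K$. When $c\le2$, the encoding time can be polynomial as well.

*Proof.* For the converse, we may assume that $P_e\le1/32$. Propositions 7(a) and 8(a) bound the exponent by $2C\Delta$, and Proposition 8(b) bounds it by $2C-R$.

For achievability, use the scheme of Section III. Since $R-C(1-\Delta)\le\Gamma$, we have $(\mu q)^b\le2^{nJ(\Gamma+o(1))}$. Proposition 5(a) therefore gives the required complexity on average over the labels. By Proposition 5(b), the event that at least $L$ untransmitted messages are covered has exponent at least $L(C-R)\ge2>E(R,\Gamma)$. By Lemma 4, only exchanges remain to be considered.

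*Case $c\le2$.* Here $q^2+L/Q=Q^{-2C+o(1)}$. By (4) and Proposition 6(a), exchanges of each order have exponent at least $\min\{2C\Delta,2C-R\}$. By Markov's inequality, there are labels for which the error probability and the expected number of surviving nodes are both at most four times their ensemble averages.

*Case $c>2$.* Here $q^2+L/Q\le(L+1)/Q$. By (5) and Proposition 6(a), exchanges of order at least two have exponent at least $2\Delta\ge E(R,\Gamma)$. The exchanges in Proposition 6(d) have exponent at least $2C\Delta$. Let $\mathcal B$ be the union of these events and the event that at least $L$ untransmitted messages are covered.

By Markov's inequality and Proposition 6(c), there are labels with the following three properties:

- at most a fraction $1/K$ of the messages is crowded;
- $\Pr(\mathcal B)$ is at most four times its ensemble average;
- the expected number of surviving nodes is at most four times its ensemble average.

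Fix these labels and expurgate. The limiting rate is unchanged. Expectations of nonnegative functions of the messages grow by a factor of at most $(1-1/K)^{-K}\le4$. Since no transmitted message is crowded, every error now implies $\mathcal B$.

The formula for $E(R)$ follows by taking $\Gamma=R$, which admits all decoders.

For the running time, observe that every term in the estimates of Appendix A involves the labels on at most $K+L$ paths. Hence $n(K+L)$-wise independent labels suffice. They are obtained by evaluating a random polynomial of degree less than $n(K+L)$ over a binary field of size $2^{O(nJ)}$, and keeping $J$ bits of the value. Each label is then computable in polynomial time. When $\Gamma=0$, we have $\mu q=1$, so polynomially many nodes survive on average. Each has at most $Q=K^{O(1)}$ children, and the selection step examines $K^{O(L)}$ sets. For $c\le2$, there is no expurgation, so encoding amounts to computing $n$ labels. ∎

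For $c>2$, we make no claim about the cost of indexing the messages that survive expurgation.

### B. Other Decoders and Codes

**Theorem 10.** Let Assumption 1 hold, and let $\Delta$ be given by (2).

- (a) Over all codes, the largest exponent achievable by the cover decoder is $C-R$.
- (b) Over all codes and all hierarchical decoders with complexity exponent zero, the largest achievable exponent is $2(C-R)$.
- (c) Suppose that $R>\Delta$. Binary linear codes with sequential decoders of complexity exponent at most $\Gamma$ achieve exponent at most $\Delta$. In particular, when $c>2$ and $R>1/2$, they fall strictly below $E(R,\Gamma)$ for every $\Gamma$.
- (d) Suppose that $R>2\Delta$ and that multiplicities are observed. Over all codes and all sequential decoders with complexity exponent at most $\Gamma$, the largest achievable exponent is $2\Delta$.

*Proof.* (a) The converse is Proposition 8(c). The cover decoder errs only when an untransmitted message is covered, so Proposition 5(b) with $\ell=1$ gives achievability.

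(b) The converse follows from Propositions 7(b) and 8(a). The decoder of Theorem 9 is hierarchical for the tree that attaches one slot at a time, with the lists serving as candidate sets at the leaves.

(c) Proposition 7(a) and $R>\Delta$ give $4Q^s\le M$, so Proposition 8(e) applies. If $R>1/2$, then $R>1-R\ge\Delta$. If $c>2$, then $2C\Delta>\Delta$ and $2C-R>1-R\ge\Delta$.

(d) The converse follows in the same way from Propositions 7(a) and 8(d). For achievability, use the expurgated code and the same tree search. If $|\mathcal U|<K+L$, output any $K$-subset of $\mathcal U$ that generates the observed multisets. Output nothing if this is not possible. An error implies one of three events.

- Two users choose the same message. This has probability at most $K^2/M$, and $R>2\Delta$.
- At least $L$ untransmitted messages are covered. This has exponent at least $2$.
- There is a balanced exchange of order $\ell<L$. Order one is impossible when no transmitted message is crowded. Higher orders have exponent at least $2\Delta$, by (5) and Proposition 6(b).

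The labels are then fixed as in the proof of Theorem 9. ∎

### C. Comparison of Stitching Strategies

The rule in [1] declares a failure at any root that has two valid paths. It therefore misses a message whenever an untransmitted message is covered. The proof of Proposition 8(c) bounds the probability of this event from below, so no code or parity allocation gives that rule an exponent above $C-R$. A larger tree improves on this exponent only if the final decision is made jointly.

Theorem 9 also shows where additional search stops helping. For $c\ge2$, this happens at $T=2^{B/c}$, which is the cost of the trailing allocation in [1]. For $c<2$, the smaller cost $2^{B/2}$ already attains the reliability function. As $R\uparrow C$, the exponent $2(C-R)$ vanishes, whereas $E(R)$ stays bounded away from zero.

Table I evaluates the formulas at one operating point.

**Table I.** Best error exponents for $c=4$ and $R=0.7$.

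| | $\Gamma=0$ | $\Gamma=0.1$ | Unrestricted |
|---|---|---|---|
| Cover decoding | $0.05$ | $0.05$ | $0.05$ |
| Binary linear codes (upper bound) | $1/15$ | $0.2$ | $0.3$ |
| All codes | $0.1$ | $0.3$ | $0.45$ |
| All codes, with multiplicities | $2/15$ | $0.4$ | $0.6$ |

## VI. Conclusion

For error-free lists and under Assumption 1, the tension between reliability and tree size observed in [1] holds for every outer code. Its optimal form is the inverse-square law (1), and attaining it requires nonlinear codes when $c>2$ and $R>1/2$.

Our complexity bounds apply to the decoder classes of Definition 2. Whether a polynomial-time algorithm of another kind can exceed the exponent $2(C-R)$ remains open. We also leave open the exact tradeoff for a fixed number of fragments, for lists with errors, and for lists with multiplicities when $R\le2\Delta$.

## Appendix A: Performance of the Proposed Tree Code

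Given $W$ and a set $Y$ of untransmitted messages, call a node *old* if it lies on a path of $W$. Call it *new* if it lies on a path of $Y$ and is not old. Let $u_t$ be the number of new nodes in slot $t$, and let $u=\sum_tu_t$.

**Lemma 11.** If $1\le|W|\le K$, $\ell\le K$, and $\theta>0$, then
$$\sum_{Y:\ |Y|=\ell,\ Y\cap W=\emptyset}\theta^u\le(2K\Psi(\theta))^\ell.$$

*Proof.* Add the messages of $Y$ one at a time. Each first leaves the paths already present in some slot $j\in[1:b]$. Its first $j-1$ digits agree with one of at most $2K$ earlier messages, so there are at most $2K\mu^{b-j+1}$ choices for it. It contributes $n-j+1$ new nodes. Summing over $j$ gives a factor of at most $2K\Psi(\theta)$ per message. ∎

### A. Proof of Proposition 5

Condition on the transmitted messages and on the labels of the old nodes. The other labels are independent, and each belongs to its list with probability at most $q$.

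For (a), fix a slot $t$. At most $K\mu^{\min\{t,b\}-j+1}$ of its nodes first leave the old nodes in slot $j$. Each of them survives with probability at most $q^{t-j+1}$. By (3), the product of these two quantities is at most $K(\mu q)^b$. Summing over $j$ and $t$, and adding at most $nK$ old nodes, proves (a).

For (b), all messages of a given set $Y$ are covered with probability at most $q^u$. Apply Lemma 11 and (5). ∎

### B. Proof of Proposition 6

By symmetry, at the cost of a factor $K^\ell$, we may assume that $X=\{w_1,\dots,w_\ell\}$ with these messages distinct.

Transmitted paths may share prefixes, and we first control this effect. For $i\le\ell$, consider the messages different from $w_i$ that are sent by users in $[1:i-1]\cup[\ell+1:K]$. Let $a_i\le b-1$ be the largest number of initial digits that $w_i$ shares with one of them, with $a_i=0$ if there is none. Given the messages of those users, $\Pr(a_i\ge a)\le K\mu^{-a}$. The conditional expectation of $q^{-a_i}$ is thus at most $\sum_{a=0}^{b-1}K(\mu q)^{-a}\le nK$. Averaging over $w_\ell,w_{\ell-1},\dots,w_1$ in turn gives
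$$\mathbb E\bigl[q^{-(a_1+\dots+a_\ell)}\bigr]\le(nK)^\ell.\tag{6}$$

*Part (a).* Fix the transmitted messages and $Y$. Call a node *private* if it lies on a path of $X$ and on no path of $(W\setminus X)\cup Y$. Let $v_t$ be the number of private nodes in slot $t$, and let $v=\sum_tv_t$.

In slot $t$, the messages $w_i$ with $a_i<t$ occupy distinct nodes, and none of these lies on a path of $W\setminus X$. The paths of $Y$ occupy at most $\ell-u_t$ old nodes in that slot. Hence $v_t\ge u_t-|\{i:a_i\ge t\}|$, and so
$$v\ge u-(a_1+\dots+a_\ell).\tag{7}$$

We next bound the probability that the list in slot $t$ is preserved. Reveal the labels of the non-private old nodes, and then reveal the private labels one at a time. Call a private label *fresh* if it differs from all labels revealed before it. Given the past, a private label fails to be fresh with probability at most $q$.

Suppose that $k$ labels are fresh. To preserve the list, $k$ distinct new nodes must carry them, and the remaining new labels must lie in $\mathcal L_t$. This has conditional probability at most $\ell^kQ^{-k}q^{u_t-k}$. The list is therefore preserved with probability at most
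$$\sum_{k=0}^{v_t}\binom{v_t}kq^{v_t-k}\ell^kQ^{-k}q^{u_t-k}\le q^{u_t}r^{v_t},\qquad r=q+\frac L{qQ}.$$
Since $qQ\ge K$, we have $q\le r\le1$. Labels in different slots are independent. By (7), the pair $(X,Y)$ is an exchange with probability at most
$$q^ur^v\le(qr)^u\,q^{-(a_1+\dots+a_\ell)}.$$
As $qr=q^2+L/Q$, Lemma 11 and (6) complete the proof.

*Part (b).* In a balanced exchange, each new label equals one of the at most $\ell$ labels of $X$ in its slot. This has probability at most $(L/Q)^u$. Apply Lemma 11.

*Part (c).* Fix a message $x$. If the path of $y$ has $u$ nodes off the path of $x$, then $\mathbb E[Q^{-\operatorname{dist}(x,y)}]\le(2/Q)^u$. By Markov's inequality, Lemma 11 with $W=\{x\}$, and (5),
$$\Pr(x\text{ is crowded})\le Q^d\cdot2K\Psi(2/Q)\le2nK\,2^nQ^{d-\sigma}\le\frac1{4K}.$$

*Part (d).* Let $x=w_1$ and $Y=\{y\}$. Put $z=1/(q^2Q)$, which lies in $[1,Q]$ because $c>2$. Let $I_t$ indicate that replacing $x$ by $y$ preserves $\mathcal L_t$. Let $D_t$ indicate that $f_t(x)\ne f_t(y)$, and let $g_t$ indicate that $t\le a_1$. We claim that, for fixed messages,
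$$\mathbb E[I_tz^{D_t}]\le2Q^{-u_t}q^{-g_t}.\tag{8}$$

If $x$ and $y$ share their node in slot $t$, then $u_t=D_t=0$ and (8) holds. Otherwise, their labels agree with probability $1/Q$. If the labels differ and $I_t=1$, both must occur on paths of $W\setminus\{x\}$. The node of $y$ is off these paths when $u_t=1$, and the node of $x$ is off them when $g_t=0$. Hence
$$\mathbb E[I_tz^{D_t}]\le Q^{-1}+zq^{u_t+1-g_t}.$$
Since $zq^2=1/Q$ and $zq\le1$, this proves (8).

The indicator of an exchange at distance greater than $d$ is at most $z^{-d}\prod_tI_tz^{D_t}$. By (8), Lemma 11, and (6), the probability in question is at most
$$K\cdot z^{-d}\,2^n\cdot nK\cdot2K\Psi(1/Q)\le2^{O(n+J)}(zQ)^{-\sigma}=2^{O(n+J)}q^{2\sigma}.$$
Here we used (5) and $z^{\sigma-d}\le Q^{\sigma-d}=2^{O(n+J)}$. ∎

## Appendix B: Converse Bounds

Throughout this appendix, $f$ is arbitrary, and $f_S$ denotes its restriction to a set $S$ of slots. For $K/16\le k\le K$, the number of multisets of $k$ symbols is
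$$\binom{Q+k-1}k\le\left(\frac{2eQ}k\right)^k\le\left(\frac{64e}q\right)^k.\tag{9}$$

### A. Proof of Proposition 7

**Lemma 12.** Let $S$ be a set of at least $n-s+1$ slots. Let $U\subseteq[1:Q]^S$ be a function of the multisets received in these slots. If $\Pr(|U|>T')\le1/32$ and $\Pr(f_S(w_1)\notin U)\le1/32$, then
$$T'\ge2^{-O(n)}Mq^{|S|}.$$

*Proof.* By the definition of $s$, the map $f_S$ is injective on a set $\mathcal S$ of at least $M/4$ messages. Let $Z$ count the users with $w_i\in\mathcal S$ and $f_S(w_i)\in U$, except that $Z=0$ when $|U|>T'$. By symmetry, $\mathbb EZ\ge3K/16$. Since $Z\le K$, it follows that $\Pr(Z\ge k)\ge1/8$ for $k=\lceil K/16\rceil$.

Fix a group of $k$ users and the messages of all other users. By (9), the multisets that the group generates on $S$ take at most $(64e/q)^{k|S|}$ values. Each value determines $U$. It therefore leaves at most $(T')^k$ message tuples for which the whole group is counted in $Z$. A union bound over groups gives
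$$\frac18\le2^K\left(\frac{(64e/q)^{|S|}\,T'}M\right)^k.$$
Taking $k$th roots proves the lemma. ∎

*Part (a).* We may assume that $s\ge1$. Put $j=n-s+1$. Injectivity on $\mathcal S$ gives the Singleton bound $M/4\le Q^j$, so $s/n\le1-R+o(1)$. Lemma 12 applies with $S=[1:j]$, $U=U_j$, and $T'=32T$. It gives
$$\Gamma\ge R-C(1-s/n)-o(1).$$
Together, these two bounds prove (a).

*Part (b).* Fix an integer $k\ge1$, and put $j=n-s+1+\lceil n2^{-k}\rceil$. If $j\ge n$, then $s\le n2^{-k}+2$.

Otherwise, order the leaves of the binary tree by visiting a larger child first at every node. Walk from the root to leaf $j+1$. Whenever the walk enters a second child, record its sibling. The recorded nodes partition the first $j$ leaves. Each recording step at least halves the current node, and all nodes recorded later lie below the current node. Thus the first $k$ recorded nodes, or all of them if there are fewer, have a union $S$ with
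$$n-s+1\le j-n2^{-k}\le|S|\le j.$$

Let $U$ be the Cartesian product of their candidate sets. By Markov's inequality, $|U|\le(32kT)^k$ except with probability at most $1/32$. Lemma 12 gives $(32kT)^k\ge2^{-O(n)}Mq^j$. Since $\log T=o(nJ)$, we obtain $j/n\ge R/C-o(1)$.

In both cases, $s/n\le1-R/C+2^{-k}+o(1)$. As $k$ is arbitrary, (b) follows. ∎

### B. Hiding Fragments Behind Other Users

Let $p_t(a)$ be the fraction of messages $w$ with $f_t(w)=a$. Define
$$\varphi(x)=\sum_{t=1}^n\log^+\frac1{Qp_t(f_t(x))}.$$
Because $\xi\log^+(1/\xi)\le1$ for all $\xi>0$, the average of $\varphi$ over the messages is at most $n$.

Call $x$ *typical* if $\varphi(x)\le8n$ and $Mp_t(f_t(x))\ge2K$ for all $t$. The fraction of atypical messages is at most $1/8+2nQK/M$. Hence the set $G$ of typical messages satisfies $|G|\ge3M/4$.

**Lemma 13.** The set $G$ contains at least $M/4$ disjoint pairs of messages at distance at most $s$.

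*Proof.* Take a maximal family of such pairs. The unpaired messages of $G$ have pairwise distances greater than $s$, so there are fewer than $M/4$ of them. At least $M/2$ messages are therefore paired. ∎

The next lemma uses two inequalities for a random set whose elements are included independently. By Harris's inequality [15], the probability that several increasing events all occur is at least the product of their probabilities. By the van den Berg–Kesten inequality [16], the probability that two increasing events are witnessed by disjoint subsets is at most the product of their probabilities.

**Lemma 14.** Let $x,y\in G$ and $A,A'\subseteq[1:n]$. Let $F$ be a set of at most $K$ messages, and let $H$ be a uniform $h$-subset of the messages outside $F$, where $K/2\le h\le K$. With probability at least $2^{-O(n)}q^{|A|+|A'|}$,
$$f_t(x)\in f_t(H)\ \text{ for all }t\in A,\qquad f_t(y)\in f_t(H)\ \text{ for all }t\in A'.$$

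*Proof.* Form $H'$ by including each message outside $F$ independently with probability $h/(4M)$. Let $\mathcal E$ be the event that $H'$ meets all the requirements.

By typicality, a required symbol of frequency $p$ is carried by at least $Mp/2$ messages outside $F$. It is supplied by $H'$ with probability at least
$$1-e^{-hp/8}\ge1-e^{-q\min\{1,Qp\}/32}\ge\frac q{64}\min\{1,Qp\}.$$
Harris's inequality and typicality give $\Pr(\mathcal E)\ge(q/64)^{|A|+|A'|}2^{-16n}$.

When $\mathcal E$ occurs, it has a witness of size at most $2n\le h/2$. If also $|H'|>h$, then more than $h/2$ elements lie outside this witness. Since $\mathbb E|H'|\le h/4$, the van den Berg–Kesten and Markov inequalities give
$$\Pr(\mathcal E,\ |H'|>h)\le\Pr(\mathcal E)\Pr(|H'|\ge h/2)\le\tfrac12\Pr(\mathcal E).$$
Given its size, $H'$ is uniform. The requirements are preserved when a set is enlarged. Hence $H$ meets them with probability at least $\Pr(\mathcal E,\ |H'|\le h)\ge\Pr(\mathcal E)/2$. ∎

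### C. Proof of Proposition 8

The transmitted messages are distinct with probability at least $1/2$. Write $\Pr^*$ for probability conditioned on this event. All probabilities below are taken under $\Pr^*$.

Call a set of $K$ messages *ambiguous* if another such set produces the same observation. Sets with the same observation are equally likely, and the output contains at most one of them. Therefore, with or without multiplicities,
$$P_e\ge\frac1{4K}\,{\Pr}^*(W\text{ is ambiguous}).\tag{10}$$
Because $M/K\to\infty$, users not yet revealed avoid any one or two specified messages with probability at least $1/2$. Conditioned on this, their messages form a uniform subset of those that remain.

*Part (a).* With probability at least $1/2$, the message $x=w_1$ belongs to one of the pairs in Lemma 13. Let $y$ be its partner, and condition on the other users avoiding $y$. Apply Lemma 14 with $F=\{x,y\}$, and with both $A$ and $A'$ equal to the set of slots where $x$ and $y$ differ. With probability at least $2^{-O(n)}q^{2s}$, the other users supply both symbols in each of these slots. Replacing $x$ by $y$ then preserves all lists, and (10) applies.

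*Parts (b) and (c).* With probability at least $3/4$, the message $x=w_1$ is typical. Fix such an $x$, and put $G'=G\setminus\{x\}$. Let $H_1$ be the set of messages of the next $\lfloor K/4\rfloor$ users. On average, at most a third of them lie outside $G'$. By Markov's inequality, $k=|H_1\cap G'|\ge K/16$ with probability at least $1/2$. Condition on a value of $H_1\setminus G'$ for which this holds. Then $H_1\cap G'$ is a uniform $k$-subset of $G'$.

Let $j$ be the largest integer with $(64e/q)^j\le M/(4K)$. We have $0\le j<n$ because $0<R<C$. Maximality gives
$$q^{-j}\ge2^{-O(n+J)}M.\tag{11}$$

Suppose that $H_1$ covers no message of $G'\setminus H_1$ on the first $j$ slots. Then $H_1\cap G'$ is exactly the set of messages in $G'$ that $H_1$ covers on those slots. In that case, $H_1\cap G'$ is determined by its own first $j$ multisets. By (9), at most $(M/4K)^k$ subsets have this property, out of $\binom{|G'|}k\ge(M/2K)^k$. Hence, with probability at least $1/2$, some $y\in G'\setminus H_1$ is covered by $H_1$ on the first $j$ slots.

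Fix the first such $y$, and condition on the remaining users avoiding it. There are at least $K/2$ of these users, so Lemma 14 applies with $F=H_1\cup\{x,y\}$ and $A'=[j+1:n]$.

Take $A=[1:n]$. By (11), with overall probability at least $2^{-O(n+J)}Mq^{2n}$, both $x$ and $y$ are covered by $W\setminus\{x\}$. The set $W$ is then ambiguous, which proves (b).

Take $A=\emptyset$ instead. With overall probability at least $2^{-O(n+J)}Mq^n$, an untransmitted message is covered. The cover decoder then outputs a set other than $W$ with probability at least $1/2$, which proves (c).

For the last two parts, call an ordered pair of distinct messages *swappable* if a disjoint pair of distinct messages generates the same multiset in every slot. If $(w_1,w_2)$ is swappable and the other users avoid the second pair, then $W$ is ambiguous even with multiplicities. By (10), a code with $N$ swappable ordered pairs satisfies
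$$P_e\ge\frac N{8KM^2}.\tag{12}$$

*Part (d).* Orient each pair $(x,y)$ from Lemma 13, and choose a set $A$ of $s$ slots outside which the two codewords agree. Assign the pair the type $(A,f_A(x),f_A(y))$. There are at most $\Lambda=2^nQ^{2s}\le M/8$ types and $N_0\ge M/4$ pairs. By the Cauchy–Schwarz inequality, the number of ordered choices of two different pairs $(x,y)$ and $(x',y')$ of the same type is at least
$$\frac{N_0^2}\Lambda-N_0\ge\frac{M^2}{32\Lambda}.$$
For each choice, $\{x,y'\}$ and $\{y,x'\}$ generate the same multisets. Indeed, on $A$, the message $x$ agrees with $x'$ and $y'$ agrees with $y$. Off $A$, the message $x$ agrees with $y$ and $y'$ agrees with $x'$. Since the pairs of Lemma 13 are disjoint, different choices give different swappable pairs $(x,y')$. Now apply (12).

*Part (e).* Let $\delta\ne0$ be the difference of the two messages in one pair from Lemma 13. Then $f(\delta)$ is nonzero in at most $s$ slots. The messages $g$ for which $f(g)$ vanishes in those slots form a subspace of size at least $MQ^{-s}\ge4$.

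Take any such $g\notin\{0,\delta\}$ and any message $x$. In every slot, $f_t(\delta)=0$ or $f_t(g)=0$. Hence the disjoint pairs $\{x,\,x+\delta+g\}$ and $\{x+\delta,\,x+g\}$ generate the same multisets. This gives at least $M^2Q^{-s}/2$ swappable ordered pairs, and (12) completes the proof. ∎
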